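\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defi}{Definition}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bh}{\boldsymbol{h}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\bA}{\boldsymbol{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cZ}{\mathcal{Z}}

\title{A Short Proof of Tightness for the Vertex-Attribute-Constrained Densest $k$-Subgraph Relaxation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dense subgraphs are often required to represent several groups of vertices at once. The {\em Vertex-Attribute-Constrained Densest $k$-Subgraph} (VAC-D$k$S) problem of Lu, Sidiropoulos, and Konar models this by giving each group a quota. Their main theorem says that a continuous relaxation of the problem is tight once the diagonal loading parameter reaches the largest edge weight. They prove it with a two-stage rounding procedure. We give a self-contained proof, three short paragraphs long, with no rounding procedure and no case distinction. Pooling the groups that exceed their quotas shows that every fractional point can be perturbed both ways in two coordinates. The parallelogram law then excludes fractional maximizers above the threshold, and a limit handles the threshold itself. The same argument yields their convex hull and landscape theorems.
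\end{abstract}

\section{Introduction}

Many graph mining tasks come down to finding a small set of vertices with many edges among them. The {\em Densest $k$-Subgraph} (D$k$S) problem \citep{feige} asks for the best such set of a prescribed size $k$. When vertices carry an attribute, such as a political leaning, the best set may come almost entirely from one group. \citet{vac} therefore introduced VAC-D$k$S, in which each group must supply a prescribed minimum number of vertices.

Their approach adds $\lambda$ to the diagonal of the adjacency matrix and lets the binary variables range over $[0,1]$. Its justification is their main theorem: this relaxation is tight whenever $\lambda$ is at least the largest edge weight $w_{\max}$, and no smaller value works in general \citep[Theorem 3, Corollaries 1 and 2]{vac}.\footnote{Statement numbers and comparisons refer to the arXiv version of that paper.} In this work, we give a simpler proof of that theorem.

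\subsection{Related Work: Tightness via Two-Coordinate Exchanges}

The proofs discussed below, and ours, all use the classical observation that the objective is convex in a direction that raises one coordinate and lowers another equally. \citet{hk} used it for graph partitioning under a cardinality constraint; see also \citet[Corollary 2.2]{hpz}. For unweighted D$k$S, tightness was proved for $\lambda=2$ by \citet{barman} and for $\lambda\geq1$ by \citet{dks}. \citet{rag} treat a retrieval problem by the same kind of rounding. In these results, any two fractional coordinates can be exchanged. With quotas this fails, since an exchange may take a group below its quota.

\citet[Appendix B]{vac} resolve the difficulty in two stages. They first round inside each group until it has at most one fractional entry. They then show that the integral entries alone meet the quotas, and round across groups. Each step is oriented by comparing two gradient entries. The two cases are treated again for the convex hull (their Appendix A) and for local maximizers (their Appendix C).

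The theorem can also be derived from general results. {\em Pipage rounding} \citep{as,ccpv} rounds a point of a matroid base polytope without decreasing a function that is convex along exchanges; \citet[Theorem 3.2 and Appendix A]{ho} give a concise account. This route requires identifying the relaxed feasible set as a base polytope. Its proof then finds each exchange from a chain of tight rank constraints, and iterates. Alternatively, \citet{tardella} showed that a function convex along the edge directions of a polytope is maximized at a vertex. To apply this, one must first determine the vertices and edge directions of the feasible set.

\subsection{Our Contributions}

The theorem is due to \citet{vac}. Our contribution is its proof, which is simpler in two ways:
\begin{itemize}
\item We remove the distinction between exchanges inside a group and across groups. Once the groups that exceed their quotas are pooled, every resulting block has an integer sum, and any two fractional entries of a block can be exchanged. The blocks play the role of the tight sets in pipage rounding, but are read directly from the quotas.
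\item We remove the rounding procedure, together with its gradient comparison, step size, and termination argument. A single perturbation shows that maximizers are integral for $\lambda>w_{\max}$, and a limit gives $\lambda=w_{\max}$. Adding a small strictly convex term and letting it vanish is a standard device, familiar from the weak maximum principle.
\end{itemize}
Appendices \ref{app:pool} and \ref{app:main} contain the whole proof, which uses none of the results cited above. For completeness, we also prove that the threshold is sharp and recover polynomial-time rounding.

\subsection{Notation}

Vectors and matrices are bold, and sets are calligraphic. We write $[n]=\{1,\dots,n\}$, $\bx(\mathcal{S})=\sum_{j\in\mathcal{S}}x_j$, and $\be_j$ for the $j$-th standard basis vector. An entry is {\em fractional} if it is not an integer, and a vector is {\em integral} if it has no fractional entry.

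\section{Problem Statement}

Let $\bA=(a_{jl})$ be the weighted adjacency matrix of a simple undirected graph on $[n]$ with non-negative edge weights, the largest being $w_{\max}$. We use only that $\bA$ is symmetric, has zero diagonal, and satisfies $a_{jl}\leq w_{\max}$.

\begin{defi}[VAC-D$k$S; \citealp{vac}]
Let groups $\cC_1,\dots,\cC_r$ partition $[n]$. Let the size $k$ and the quotas $k_1,\dots,k_r$ be integers with $1\leq k\leq n$, $0\leq k_i\leq|\cC_i|$, and $\sum_i k_i\leq k$. Among the $k$-element sets with at least $k_i$ vertices in each $\cC_i$, find one that induces the largest total edge weight.
\end{defi}

The relaxed and the original feasible sets are
\[
\cP=\{\bx\in[0,1]^n \mid \bx([n])=k,\ \bx(\cC_i)\geq k_i\ \text{for all } i\in[r]\},
\qquad
\cZ=\cP\cap\{0,1\}^n .
\]
Both are non-empty: take $k_i$ vertices from each group and add others until there are $k$. For a diagonal loading parameter $\lambda$, put
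\[
f(\bx)=\bx^{\mathsf T}\bA\bx,
\qquad
g_\lambda(\bx)=\bx^{\mathsf T}(\bA+\lambda\boldsymbol{I})\bx=f(\bx)+\lambda\Vert\bx\Vert_2^2 .
\]
On $\cP$ we have $\Vert\bx\Vert_2^2\leq k$, with equality exactly on $\cZ$. Hence $g_\lambda=f+\lambda k$ on $\cZ$, and for every $\lambda$, VAC-D$k$S amounts to maximizing $g_\lambda$ over $\cZ$. Its relaxation is
\begin{equation}
\max_{\bx\in\cP}\ g_\lambda(\bx). \label{relax}
\end{equation}
The relaxation is {\em tight} if every optimal solution of VAC-D$k$S is also optimal for \eqref{relax}.

\section{Main Theoretical Results}

The quotas enter the argument only through the following lemma. Its conclusion is implicit in \citet[Appendix A]{vac}, where it is reached in two cases. We obtain it in one step by pooling.

\begin{lem}\label{lem:pool}
For every non-integral $\bx\in\cP$, there are distinct $j,l\in[n]$ such that $\bx\pm\epsilon(\be_j-\be_l)\in\cP$ for all sufficiently small $\epsilon>0$.
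\end{lem}

\begin{proof}
See Appendix \ref{app:pool}.
\end{proof}

The convex hull theorem follows at once, although tightness will not depend on it.

\begin{cor}[{\citealp[Theorem 2]{vac}}]
$\cP$ is the convex hull of $\cZ$.
\end{cor}

\begin{proof}
The polytope $\cP$ contains $\cZ$, and by Lemma \ref{lem:pool} all its vertices lie in $\cZ$.
\end{proof}

\subsection{Tightness of the Relaxation}

We begin with the lower bound on $\lambda$. For D$k$S, \citet{aaai} derived it from an extension of the Motzkin--Straus theorem, for graphs with a clique of more than $k$ vertices. The complete graph suffices here, and it can be checked directly for any quotas.

\begin{lem}\label{lem:lower}
Suppose that $|\cZ|\geq2$, and that the graph is complete with all weights equal to $w>0$. If $\lambda<w$, then \eqref{relax} is not tight.
\end{lem}

\begin{proof}
On $\cP$ we have $g_\lambda(\bx)=wk^2-(w-\lambda)\Vert\bx\Vert_2^2$. The midpoint of two distinct points of $\cZ$ has squared norm less than $k$, so its value exceeds that of every point of $\cZ$.
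\end{proof}

We now state the main theorem. Parts (a) and (b) are Lemma 1 and Theorem 3 of \citet{vac}, who prove them separately. We deduce the second from the first.

\begin{thm}\label{thm:main}
\leavevmode
\begin{itemize}
\item[(a)] If $\lambda>w_{\max}$, then every local maximizer of \eqref{relax} is integral.
\item[(b)] If $\lambda\geq w_{\max}$, then for every $\bx\in\cP$ there is an $\bx'\in\cZ$ with $g_\lambda(\bx')\geq g_\lambda(\bx)$.
\end{itemize}
\end{thm}

\begin{proof}
See Appendix \ref{app:main}.
\end{proof}

Part (b) says that $g_\lambda$ has the same maximum over $\cP$ as over $\cZ$. Together with Lemma \ref{lem:lower}, this determines the threshold.

\begin{cor}
The relaxation \eqref{relax} is tight whenever $\lambda\geq w_{\max}$. For any fixed groups, size, and quotas with $|\cZ|\geq2$, it is tight for all graphs with largest edge weight $w>0$ if and only if $\lambda\geq w$.
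\end{cor}

\subsection{Landscape Analysis of the Relaxation}

Theorem \ref{thm:main}(a) also shows that raising $\lambda$ destroys no local maximizer. This deduction is the one in \citet{dks,vac}.

\begin{cor}[{\citealp[Theorem 4]{vac}}]
If $\lambda_2>\lambda_1>w_{\max}$, then every local maximizer of $g_{\lambda_1}$ on $\cP$ is a local maximizer of $g_{\lambda_2}$ on $\cP$.
\end{cor}

\begin{proof}
Such a point is integral, so it locally maximizes both terms of $g_{\lambda_2}=g_{\lambda_1}+(\lambda_2-\lambda_1)\Vert\cdot\Vert_2^2$.
\end{proof}

\section{A Rounding Algorithm for VAC-D$k$S}

The proof of \citet{vac} also computes a suitable $\bx'$ efficiently. Tightness does not require this, but it can be recovered by combining Lemma \ref{lem:pool} with the usual pipage step \citep{as}:
\begin{quote}
While $\bx$ is non-integral, take $j,l$ as in the proof of Lemma \ref{lem:pool}. Replace $\bx$ by the endpoint of the segment $\cP\cap\{\bx+t(\be_j-\be_l)\mid t\in\mathbb{R}\}$ at which $g_\lambda$ is larger, breaking ties arbitrarily.
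\end{quote}

\begin{thm}\label{thm:alg}
Let $\lambda\geq w_{\max}$. Started at any $\bx\in\cP$, this procedure reaches an $\bx'\in\cZ$ with $g_\lambda(\bx')\geq g_\lambda(\bx)$ in at most $n+r$ steps, each using $O(n)$ arithmetic operations.
\end{thm}

\begin{proof}
See Appendix \ref{app:alg}.
\end{proof}

\section{Conclusion}

We gave a short proof of the theorem of \citet{vac} that the diagonally loaded relaxation of VAC-D$k$S is tight for $\lambda\geq w_{\max}$. Quotas that are exceeded do not restrict small perturbations, so their groups can be treated as one block. After this observation, one identity and one limit prove the theorem, and the convex hull and landscape results take a sentence each.

\appendix

\section{Proof of Lemma \ref{lem:pool}}\label{app:pool}

\begin{proof}
Pool all groups with $\bx(\cC_i)>k_i$ into one block, and let every other group be a block by itself. The sum of $\bx$ over each block is an integer: it is $k_i$ for an unpooled group, and $k$ minus the sum of these $k_i$ for the pool. Hence a block containing a fractional entry $x_j$ contains a second one, $x_l$. Moving along $\be_j-\be_l$ preserves every block sum. It can therefore affect only the bounds on $x_j,x_l$ and the quotas of pooled groups, and all of these hold strictly at $\bx$.
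\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

\begin{proof}
(a) If $\bx\in\cP$ is non-integral, Lemma \ref{lem:pool} gives arbitrarily small $\bh=\epsilon(\be_j-\be_l)$ with $\bx\pm\bh\in\cP$. By the parallelogram law for the quadratic form $g_\lambda$,
\[
g_\lambda(\bx+\bh)+g_\lambda(\bx-\bh)-2g_\lambda(\bx)=2g_\lambda(\bh)=4\epsilon^2(\lambda-a_{jl})>0,
\]
so $\bx$ is not a local maximizer.

(b) Let $\bx'$ maximize $f$ over $\cZ$. For every $\mu>\lambda$, the maximum of $g_\mu$ over the compact set $\cP$ is attained in $\cZ$ by (a), so
\[
g_\lambda(\bx)\leq g_\mu(\bx)\leq f(\bx')+\mu k .
\]
As $\mu\downarrow\lambda$, the right-hand side tends to $g_\lambda(\bx')$.
\end{proof}

\section{Proof of Theorem \ref{thm:alg}}\label{app:alg}

\begin{proof}
Along the segment, $g_\lambda$ is a polynomial in $t$ of degree at most two, with $t^2$-coefficient $2(\lambda-a_{jl})\geq0$. It is therefore convex, and the better endpoint is at least as good as $\bx$.

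Call an inequality defining $\cP$ {\em active} if it holds with equality. By Lemma \ref{lem:pool}, $\bx$ is interior to the segment, so an inequality active at $\bx$ is active on the whole segment. At each endpoint a further inequality is active, since otherwise the segment could be extended. At most $n+r$ inequalities can be active at once, namely one bound per coordinate and the $r$ quotas. The procedure thus stops within $n+r$ steps, and it stops only at an integral point.

In each step, the blocks, the pair $j,l$, and the two endpoints are found from $\bx$ and its group sums in $O(n)$ operations. Comparing the endpoints uses only rows $j$ and $l$ of $\bA$, and also takes $O(n)$ operations.
\end{proof}

\end{document}
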